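# What the counters of a deteriorating system reveal when no failure is risked

Claude

*Autonomous unpublished manuscript*

**Abstract.** Briand, Idée and Labart estimate the parameters of a deteriorating system from its long-run numbers of repairs, inspections and failures. We ask whether these counters, read at various inspection frequencies, determine the whole law of the time to damage. When all frequencies are available and the inspection gaps have finite variance, they do so if and only if the inspections are not Poisson. We then allow only frequencies high enough to prevent every failure. For bounded arithmetic gaps, the laws with $\mathbb E e^{\omega(Y)}<\infty$ are still identified if and only if $\int^\infty\omega(t)t^{-2}dt=\infty$. For gaps with a piecewise smooth density, however concentrated, no value of the survival function is identified.

## 1. Introduction

A system is inspected in order to find damage before it turns into a failure. Planning the inspections requires the law of the time to damage, which usually has to be learnt from maintenance records. Models with a sane, a damaged and a failed state have long served this purpose (see [CW84] and [BW91], among others). In [BIL13], the record is reduced to three counters. The gaps between inspections are random, and a parameter of the time to damage is recovered by inverting the limiting number of inspections per repair.

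One schedule gives three limits, hence at most three parameters. But identical units can be inspected at different frequencies, and the limits then become functions. In this paper we ask whether these functions determine the law of the time to damage. We are mainly interested in an operator who only accepts gaps shorter than the minimal delay between damage and failure. Can such an operator learn a law which extends far beyond the longest gap?

The answer depends on the fine structure of the gaps. If they are spread over a grid, every law with an exponential moment is identified among such laws (Theorem 4.3). If they are uniform on an interval, however short, identification stops exactly at the longest gap (Theorem 4.4). Without any restriction on the frequency, only Poisson inspections fail (Theorem 4.1).

The closest earlier results are of two kinds. The Poisson process is characterized by the constancy of its mean residual life (see [CJ73] and [GG86]). Theorem 4.1 obtains the same conclusion from a single coincidence between two mixtures of dilates of the renewal function. For constant gaps, the number of inspections is a rounded variable, whose mean is a trapezoidal sum (see [J06]). Rahman and Schmeisser [RS90] used Möbius inversion to link the exactness of such sums for small steps to band-limited functions. Together with [I34], this essentially gives Theorem 4.3 for constant gaps and smooth laws. The relation between these sums, support conditions and the zeros of $\zeta$ is studied in [B04], and it is classical that a function of exponential type has too few zeros to vanish at all those of $\zeta$. For random gaps the Euler product and the functional equation are lost, and we know of no earlier result.

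Section 2 describes the model. Section 3 collects tools on Mellin transforms and renewal measures. The three theorems are proved in Section 4. Sections 5 and 6 give an estimator and some examples.

## 2. Model Assumptions

After each perfect repair, the system becomes damaged at age $Y^s$ and, if left alone, fails at age $Y^s+Y^d$. Inspections are planned at the ages $cD_n$, where $D_0=0$ and $D_n=C_1+\dots+C_n$. The operator chooses the scale $c>0$. A failure triggers an immediate inspection. The number of inspections in a cycle and the length of the cycle are
$$K^r=\inf\{n\ge1: cD_n\ge Y^s\},\qquad X^r=\min(cD_{K^r},\,Y^s+Y^d).$$

**Hypothesis 2.1.** The variables $Y^s,Y^d,C_1,C_2,\dots$ are independent and strictly positive. The $C_i$ have the known law of a variable $C$, and $\mathbb EY^s+\mathbb EC^2<\infty$.

**Definition 2.2.** We use the following notation.

- $Q$ is the law of $Y^s$. In the following, a *law* is a probability on $(0,\infty)$ with finite mean.
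- $m=\mathbb EC$ and $L(x)=\mathbb Ee^{-xC}$. The endpoints of the support of $C$ are $a\le b$.
- $H=\sum_{n\ge1}\mathbb P(D_n\in\cdot)$ is the renewal measure.
- $m_x=\mathbb EX^r$ and $P_d=\mathbb P(cD_{K^r}\ge Y^s+Y^d)$.
- $f_Q(c)=\mathbb EK^r=\sum_{n\ge0}\mathbb P(cD_n<Y^s)$.

Let $N^r_t,N^f_t,N^i_t$ count the repairs, failures and inspections up to time $t$. As in [BIL13], the strong law of large numbers gives
$$\frac1t\,(N^r_t,N^f_t,N^i_t)\longrightarrow\frac1{m_x}\,\bigl(1,P_d,f_Q(c)\bigr)\quad\text{a.s.}\tag{1}$$
In particular $N^i_t/N^r_t\to f_Q(c)$, whatever the law of $Y^d$. In two situations the counters say nothing more about $Q$.

**Proposition 2.3.**

1. If $b<\infty$ and $Y^d\ge bc_0$ a.s., then $P_d=0$ and $m_x=cmf_Q(c)$ for all $c\le c_0$.
2. If $C$ is exponential, the limits (1) depend on $Q$ only through its mean.

*Proof.* In the first case, $cD_{K^r}-Y^s<cC_{K^r}\le Y^d$. Thus $X^r=cD_{K^r}$, and Wald's identity applies. In the second case, $f_Q(c)=1+\mathbb EY^s/(cm)$. The overshoot $cD_{K^r}-Y^s$ is exponential with mean $cm$ and independent of $Y^d$. Hence $P_d=\mathbb Ee^{-Y^d/(cm)}$ and $m_x=\mathbb EY^s+cm(1-P_d)$. ∎

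Given $c_0>0$, we write $Q\sim Q'$ when $f_Q=f_{Q'}$ on $(0,c_0]$. In the first case of Proposition 2.3, this means that the three limits agree for all the failure-free schedules $c\le c_0$. We study this relation for two types of gaps.

**Definition 2.4.** Assume $0<a\le b<\infty$.

- $C$ is *arithmetic* if its values are integer multiples of one number.
- $C$ is *piecewise smooth* if it has a density $v$ and, for some $k\ge1$, the distributional derivative $v^{(k)}$ on $\mathbb R$ is an integrable function plus a nonzero finite combination of Dirac masses.

Uniform and truncated Gaussian laws are piecewise smooth with $k=1$, and symmetric triangular laws with $k=2$.

## 3. Mellin Transforms and Renewal Theory

### 3.1 Multiplicative convolution

All measures are real and live on $(0,\infty)$, and a function is identified with the measure of which it is the density. We write $\alpha\star\beta$ for the image of $\alpha\otimes\beta$ under multiplication. The measures with
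$$\|\alpha\|_\sigma=\int t^\sigma|\alpha|(dt)<\infty$$
form a commutative Banach algebra $\mathcal M_\sigma$. The absolutely continuous ones form an ideal $\mathcal L_\sigma$. On the line $\Re s=\sigma$, the Mellin transform $\hat\alpha(s)=\int t^s\alpha(dt)$ is multiplicative and determines $\alpha$. We shall use the following elementary facts without comment.

- If $\alpha\in\mathcal M_\sigma$ is carried by a bounded set, it belongs to $\mathcal M_{\sigma'}$ for all $\sigma'\ge\sigma$. If it is carried by $[1,\infty)$, the same holds for $\sigma'\le\sigma$.
- If two nonzero measures belong to $\mathcal M_\sigma$ for all $\sigma$ in an open interval, their product is nonzero, since their transforms are analytic in a strip.
- For $\phi\in C_c^\infty(0,\infty)$ and a real polynomial $P$, there is a smooth function $\phi_P$, carried by the support of $\phi$, with transform $P\hat\phi$. Indeed, $-(t\phi)'$ has transform $s\hat\phi(s)$.

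**Lemma 3.1.** Let $g\in\mathcal L_\sigma$, and assume that $1+\hat g$ has no zero on $\Re s=\sigma$. Consider the measures $\gamma\in\mathcal L_\sigma$ carried by $(0,q]$ such that $\gamma+g\star\gamma$ is carried by $[1,\infty)$. If $q>1$, there is a nonzero one. If $q<1$, the only one is $\gamma=0$.

*Proof.* Krein's theorem [K62] states that, if $h\in L^1(\mathbb R)$ and its Fourier transform never equals $-1$, then $y\mapsto(y+h*y)|_{\mathbb R_+}$ is a Fredholm operator on $L^1(\mathbb R_+)$. Multiplying measures by $t^\sigma$ and passing to the variable $\log(q/t)$, we see that
$$\mathcal T_q\gamma=(\gamma+g\star\gamma)|_{(0,q]}$$
is Fredholm on the elements of $\mathcal L_\sigma$ carried by $(0,q]$.

Let $q>1$. The range of $\mathcal T_q$ has finite codimension, so it contains a nonzero measure carried by $[1,q]$. Any preimage is a solution.

Let $q<1$, and suppose that $\gamma\ne0$ is a solution. The dilates $\delta_\lambda\star\gamma$, $1\le\lambda\le1/q$, lie in the kernel of $\mathcal T_1$. Their supports have distinct right endpoints, so they are linearly independent. This is impossible, since the kernel has finite dimension. ∎

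### 3.2 The Mellin transform of the renewal measure

Assume $a>0$, and let $\check H$ be the image of $H$ under $x\mapsto1/x$. Then $\check H\in\mathcal M_\sigma$ for $\sigma>1$, its transform is $Z(s)=\sum_{n\ge1}\mathbb ED_n^{-s}$, and
$$f_Q(c)=1+(Q\star\check H)\bigl((c,\infty)\bigr).\tag{2}$$

Suppose first that $C$ is arithmetic, normalized to take integer values with greatest common divisor $1$. Put $u_n=H(\{n\})$. The rational function $1+\sum_{n\ge1}u_nz^n=1/(1-\mathbb Ez^C)$ has a simple pole at $1$ and no other pole in the closed unit disc. Hence $mu_n-1$ decays exponentially, and
$$m\check H=\sum_{n\ge1}\delta_{1/n}+w,\qquad mZ=\zeta+\hat w,\qquad\text{where } w=\sum_{n\ge1}(mu_n-1)\delta_{1/n}.\tag{3}$$
The measure $w$ belongs to every $\mathcal M_\sigma$, and $\hat w$ is entire and bounded in every right half-plane.

**Proposition 3.2.** In this setting, there is $\sigma_1>1$ such that $Z$ has no zero in $\Re s\ge\sigma_1$. The number of its zeros with $\Re s>0$ and $0<\Im s\le T$, counted with multiplicity, is
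$$\mathcal N(T)=\frac T{2\pi}\log\frac T{2\pi ea}+O(\log T).$$

The proof is given in Appendix A.

Suppose now that $C$ is piecewise smooth. Then $v$ is bounded, and $H$ has a bounded density $u=v+v*u$. Since $v$ has compact support, the renewal theorem with exponential rate gives $u(x)=1/m+O(e^{-\varepsilon x})$ for some $\varepsilon>0$ (see [A03, Chapter VII, §2]). Moreover,
$$u^{(k)}=v^{(k)}+v^{(k)}*u=v^{(k)}+v*u^{(k)}.\tag{4}$$
The measure $v^{(k)}$ has total mass zero, so the function $v^{(k)}*u$ decays exponentially. It vanishes near $0$.

Let $\kappa$ be the image of $x^ku^{(k)}(dx)$ under $x\mapsto1/x$. It belongs to every $\mathcal M_\sigma$, and $k$ integrations by parts give
$$\hat\kappa(s)=\Pi(s)Z(s)\quad(\Re s>1),\qquad\Pi(s)=(s-1)\cdots(s-k).\tag{5}$$
Let $b_*\in[a,b]$ be the largest atom of $v^{(k)}$.

**Lemma 3.3.** There is $\sigma_0$ such that, for every $\sigma<\sigma_0$ outside a countable set,
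$$\kappa=\delta_{1/b_*}\star\rho\star(\delta_1+g).$$
Here $g$ satisfies the assumptions of Lemma 3.1, $\rho$ is invertible in $\mathcal M_\sigma$, and both $\rho$ and $\rho^{-1}$ are carried by $[1,\infty)$. If $C$ is uniform on $[a,b]$, then $b_*=b$ and one can take $\sigma_0=1$.

*Proof.* By (4), $\delta_{b_*}\star\kappa=A(\delta_1+p)+g_0$, where $A\ne0$, $p$ is a finite combination of Dirac masses in $(1,\infty)$, and $g_0$ belongs to every $\mathcal L_\sigma$. Choose $\sigma_0$ such that $\|p\|_\sigma<1$ for $\sigma<\sigma_0$. For such $\sigma$, the Neumann series inverts $\rho=A(\delta_1+p)$ and is carried by $[1,\infty)$.

Put $g=\rho^{-1}\star g_0$. The function $1+\hat g$ is analytic in $\Re s<\sigma_0$, and it tends to $1$ along vertical lines by the Riemann–Lebesgue lemma. It therefore has countably many zeros, and we exclude their real parts.

In the uniform case, $p=-(a/b)\delta_{b/a}$, so $\|p\|_\sigma=(b/a)^{\sigma-1}$. ∎

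## 4. Main Results

### 4.1 Unrestricted frequencies

**Theorem 4.1.** Under Hypothesis 2.1, the function $f_Q$ on $(0,\infty)$ determines $Q$ among all laws if and only if $C$ is not exponential.

*Proof.* The exponential case is Proposition 2.3. In general, put
$$B(x)=\frac1{1-L(x)}-\frac1{mx}-1,\qquad x>0.$$
We first show that $B$ has bounded variation. On $[1,\infty)$, it is a difference of bounded monotone functions. On $(0,1]$, we have $B+1=L_2/(mL_1)$, where
$$L_1(x)=\frac{1-L(x)}x=\int_0^\infty e^{-xy}\,\mathbb P(C>y)\,dy,\qquad L_2(x)=\frac{m-L_1(x)}x=\int_0^\infty e^{-xy}\,\mathbb E(C-y)_+\,dy.$$
Both functions are monotone, $L_1\ge L_1(1)>0$, and $L_2\le\mathbb EC^2/2$. This proves the claim. Since $B(\infty)=0$, we can write $B(x)=\beta((x,\infty))$ with $\beta\in\mathcal M_0$.

By Fubini's theorem,
$$x\int_0^\infty e^{-xy}f_Q(1/y)\,dy=\int\frac{Q(dt)}{1-L(x/t)}=1+\frac{\mathbb EY^s}{mx}+(Q\star\beta)\bigl((x,\infty)\bigr).\tag{6}$$
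Suppose that $f_Q=f_{Q'}$ and that $\nu=Q-Q'\ne0$. The last term of (6) is bounded, so letting $x\to0$ shows that the two means agree. Hence $\nu\star\beta=0$, and $\hat\nu\hat\beta=0$ on the imaginary axis.

The function $\hat\nu$ is continuous on $0\le\Re s\le1$, analytic inside, and not identically zero. By the reflection principle, it vanishes on no interval of the imaginary axis. The continuous function $\hat\beta$ therefore vanishes on the whole axis. Thus $B=0$, that is, $L(x)=1/(1+mx)$. ∎

**Remark 4.2.** No moment of order less than $2$ can replace $\mathbb EC^2$. For $0<\alpha<1$, the function $\Phi(x)=1/(x^{-1}+x^{-\alpha})$ is the reciprocal of a Stieltjes function, hence a Bernstein function [SSV12, Chapter 7]. Thus $L=1/(1+\Phi)$ is the Laplace transform of a positive, non-exponential variable $C$. As $x\to0$, we have $1-L(x)=x-x^{2-\alpha}(1+o(1))$, so $C$ has all moments of order less than $2-\alpha$. But $1/(1-L(x))=1+x^{-1}+x^{-\alpha}$. By the first equality in (6), $f_Q$ depends only on $\mathbb EY^s$ and $\mathbb E(Y^s)^\alpha$.

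### 4.2 Frequent inspections with arithmetic gaps

In the next two proofs, we choose the unit of time so that $c_0=1$. We call $\nu\in\mathcal M_0\cap\mathcal M_1$ *silent* if $\nu$ has total mass zero, and $\nu\star\check H$ is carried by $(1,\infty)$ and has total mass zero. By (2), $Q\sim Q'$ if and only if $Q-Q'$ is silent.

A *weight* is a nondecreasing function $\omega\ge0$ such that, for large $t$, $\omega$ is $C^1$, $\omega'$ is bounded, and $t\omega'(t)$ increases to infinity. Examples are $\varepsilon t$, $t^\beta$ with $0<\beta<1$, and $t/(\log t)^\beta$ for large $t$, with $\beta>0$. Let $\mathcal P_\omega$ be the set of laws with $\int e^{\omega}dQ<\infty$.

**Theorem 4.3.** Let $C$ be arithmetic, let $c_0>0$, and let $\omega$ be a weight. The restriction of $f_Q$ to $(0,c_0]$ determines $Q$ within $\mathcal P_\omega$ if and only if
$$\int_1^\infty\frac{\omega(t)}{t^2}\,dt=\infty.\tag{7}$$
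In particular, two laws with an exponential moment such that $Q\sim Q'$ are equal.

*Proof.* After rescaling $C$ and $c$, we may use (3) and Proposition 3.2.

**Sufficiency.** Assume (7), and let $\nu=Q-Q'$ be silent, with $Q,Q'\in\mathcal P_\omega$. For large $\tau$, put $R=\tau\omega'(\tau)$. We have $\omega(t)\ge R\log(t/\tau)$ for $t\ge\tau$. Hence $t^\sigma\le\tau^\sigma e^{\omega(t)}$ for all $t>0$ and $0\le\sigma\le R$, and
$$\|\nu\|_\sigma\le\tau^\sigma\int e^\omega\,d|\nu|,\qquad0\le\sigma\le R.\tag{8}$$
In particular, $\nu$ has moments of all positive orders.

The measure $\nu\star\check H$ belongs to $\mathcal M_\sigma$ for all $\sigma>1$ and is carried by $(1,\infty)$. Its transform $\Xi$ is therefore entire, and bounded in $\Re s\le0$. By analytic continuation, $\Xi=\hat\nu Z$ in $\Re s>0$. So $\Xi$ vanishes at every zero counted by $\mathcal N$, with at least the same multiplicity.

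We apply Jensen's formula in the disc $|s-iT|\le R$, with $\tau=\varepsilon T$ and $T$ large. The constant $\varepsilon\le e^{-\pi}/(4\pi a)$ is fixed, and small enough to have $R\le T/2$. On the right half of the disc, $Z=O(T)$ by (3) and the usual bound for $\zeta$. With (8), this gives, on the whole disc,
$$\log|\Xi(s)|\le(\Re s)_+\log\tau+O(\log T).$$
The mean of $\log|\Xi|$ on the boundary circle is thus at most $\frac R\pi\log\tau+O(\log T)$.

For $\sigma_1\le r\le R$, the number $n(r)$ of zeros of $\Xi$ in $|s-iT|\le r$ satisfies
$$n(r)\ge\mathcal N(T+r-\sigma_1)-\mathcal N(T-r+\sigma_1)\ge\frac r\pi\log\frac T{4\pi a}-O(\log T).$$
Therefore
$$\int_0^R\frac{n(r)}r\,dr\ge\frac R\pi\log\frac T{4\pi a}-O(\log^2T).$$
Jensen's formula yields
$$\log|\Xi(iT)|\le\frac R\pi\log(4\pi a\varepsilon)+O(\log^2T)\le-\varepsilon T\,\omega'(\varepsilon T)+O(\log^2T),$$
which is trivially true as well when $\Xi(iT)=0$.

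An integration by parts in (7) gives $\int^\infty\omega'(t)\,dt/t=\infty$. Hence
$$\int_{\mathbb R}\frac{\log|\Xi(iT)|}{1+T^2}\,dT=-\infty.$$
A bounded analytic function in a half-plane whose logarithmic integral diverges is zero [Ko88, Chapter III]. Thus $\Xi=0$, and $\nu=0$.

**Necessity.** Assume that the integral in (7) converges. We first build a silent measure for constant gaps, and then correct it with Lemma 3.1.

Ingham's theorem [I34] states that, if $\Omega\ge0$ is nondecreasing and $\int_1^\infty\Omega(t)t^{-2}dt<\infty$, there is a nonzero real even function $\theta=O(e^{-\Omega(|t|)})$ with Fourier spectrum in $[-1,1]$ (see [Ko88, Chapter IV] for this form). We take $\Omega(t)=\omega(4t)+\sqrt t$. Fix a nonzero $\phi\in C_c^\infty(1,2)$, and put
$$\psi(t)=\int\frac tx\,\theta\Bigl(\frac tx\Bigr)\,\phi_{s(s-1)}(x)\,\frac{dx}x,\qquad t\in\mathbb R.$$
This is an odd Schwartz function with spectrum in $[-1,1]$. Its restriction to $(0,\infty)$ is $\nu_0=(t\theta)\star\phi_{s(s-1)}$. This measure is nonzero, belongs to $\mathcal L_\sigma$ for all $\sigma>-2$, and satisfies $\hat\nu_0(0)=\hat\nu_0(1)=0$.

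The function $G(t)=\int_t^\infty\psi$ is an even Schwartz function with spectrum in $[-1,1]$. Moreover $G(0)=\hat\nu_0(0)=0$ and $\int_{\mathbb R}G=2\hat\nu_0(1)=0$. Poisson summation gives $\sum_{n\ge1}G(nc)=0$ for $c\le1$. In other words,
$$\xi_0=\nu_0\star\sum_{n\ge1}\delta_{1/n}$$
is carried by $(1,\infty)$ and has total mass zero. It follows that $\xi_0$ belongs to every $\mathcal M_\sigma$, and that $\hat\xi_0=\hat\nu_0\zeta$ in $\Re s>-2$.

Choose $\sigma\in(-2,-1)$ such that $Z$ has no zero on $\Re s=\sigma$. In the strip $-2<\Re s<-1$, the function $1/\zeta$ is analytic, and it is $O(|\Im s|^{-3/2})$ at infinity by the functional equation. By Cauchy's estimate, both $1/\zeta$ and its derivative are square integrable on our line. Such a function is the Fourier transform of an integrable function. Thus $1/\zeta=\hat\eta$ on the line, with $\eta\in\mathcal L_\sigma$, and $\nu_0=\xi_0\star\eta$.

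Put $g=w\star\eta$, so that $1+\hat g=mZ/\zeta$ has no zero on the line. Let $\gamma\ne0$ be given by Lemma 3.1 with $q=2$, and let $\nu=\gamma\star\nu_0$. This measure is nonzero and has total mass zero. By (3),
$$m\,\nu\star\check H=\gamma\star(\xi_0+\nu_0\star w)=\xi_0\star(\gamma+g\star\gamma),$$
where the first equality is computed in $\mathcal M_2$ and the second in $\mathcal M_\sigma$. The middle expression has total mass zero, and the last one is carried by $(1,\infty)$. So $\nu$ is silent. Finally,
$$\int e^\omega\,d|\nu|\le\|\gamma\|_0\,\|\phi_{s(s-1)}\|_0\int_0^\infty e^{\omega(4t)}\,t\,|\theta(t)|\,dt<\infty.$$
The normalized positive and negative parts of $\nu$ are distinct laws $Q\sim Q'$ in $\mathcal P_\omega$. ∎

### 4.3 Frequent inspections with piecewise smooth gaps

For these gaps, no tail condition helps. We call a law *positive* if it has a density $y$ such that, for some $j\ge0$, $t^{-j}y(t)$ is bounded away from zero on every interval $(0,M]$. Exponential, gamma and Weibull laws are positive.

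**Theorem 4.4.** Let $C$ be piecewise smooth and let $c_0>0$.

1. For every $M>bc_0$, there are distinct laws $Q\sim Q'$ carried by $(0,M]$. Moreover, for every positive law $Q$, there is a law $Q'\sim Q$, different from $Q$, which coincides with $Q$ on $(M,\infty)$.
2. For every positive law $Q$ and every $x>0$, there is a law $Q'\sim Q$ which coincides with $Q$ outside a bounded set and satisfies $Q'((x,\infty))\ne Q((x,\infty))$.
3. If $C$ is uniform on $[a,b]$, the threshold $bc_0$ is sharp: for $M<bc_0$, two laws $Q\sim Q'$ which coincide on $(M,\infty)$ are equal.

*Proof.* Recall that we take $c_0=1$.

**First statement.** Fix $j\ge0$, and choose $\sigma<-j-1$ as in Lemma 3.3. Choose $q>1$ with $bq^2\le M$, a nonzero $\phi\in C_c^\infty(1,q)$, and $\gamma\ne0$ as in Lemma 3.1. Put
$$\nu=\delta_{b_*}\star\gamma\star\phi_{s\Pi}.$$
This measure is nonzero, is carried by $(0,M]$, and has total mass zero. The function $\chi=\delta_{b_*}\star\phi_{s\Pi}$ satisfies $|\chi(t)|\le At^j$ for some $A$. The density of $\nu$ therefore satisfies
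$$\Bigl|\int\chi(t/x)\,x^{-1}\gamma(dx)\Bigr|\le A\,\|\gamma\|_{-j-1}\,t^j.\tag{9}$$

By (5), $\phi_{s\Pi}\star\check H=\phi_s\star\kappa$ in $\mathcal M_2$. Hence
$$\nu\star\check H=\delta_{b_*}\star\gamma\star\phi_s\star\kappa=\phi_s\star\rho\star(\gamma+g\star\gamma),$$
where the second equality is Lemma 3.3 in $\mathcal M_\sigma$. The middle expression is a product of finite measures, one of which has total mass zero. The last one is carried by $(1,\infty)$. So $\nu$ is silent.

The normalized positive and negative parts of $\nu$ give the first pair of laws. If $Q$ is positive with exponent $j$, then (9) shows that $Q'=Q+\varepsilon\nu$ is a law for small $\varepsilon>0$.

**Second statement.** We claim that this $\nu$ vanishes on no interval $(0,x]$. Otherwise $\nu$ has compact support in $(0,\infty)$, as does $\xi=\nu\star\check H$, which is carried by $[1,M/a]$. Then $\hat\kappa=\Pi\hat\xi/\hat\nu$ is an entire quotient of functions of exponential type, so it has exponential type. It is also bounded on the imaginary axis. By the Paley–Wiener theorem, $\kappa$ has compact support in $(0,\infty)$, and so has $u^{(k)}$.

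Let $r\ge b_*>0$ be the right endpoint of the support of $u^{(k)}$. By Titchmarsh's convolution theorem, right endpoints of compact supports add under convolution (see [L96] for these classical results). The support of $v*u^{(k)}$ thus ends at $b+r>\max(b,r)$. This contradicts (4), and the claim follows.

Consequently there is $t_0\le x$ with $\nu((t_0,\infty))\ne0$. Since $x/t_0\ge1$, the dilate $\nu'=\delta_{x/t_0}\star\nu$ is still silent. It has bounded support, its density is $O(t^j)$, and $\nu'((x,\infty))\ne0$. We take $Q'=Q+\varepsilon\nu'$.

**Third statement.** Let $\nu=Q-Q'$ be silent and carried by $(0,M]$, with $M<b$. Since $\sigma_0=1$, we may apply Lemma 3.3 with some $\sigma\in(0,1)$, and then $\nu\in\mathcal M_\sigma$. Choose $q>1$ with $Mq<b$ and a nonzero $\phi\in C_c^\infty(1,q)$. The measure $\gamma=\delta_{1/b}\star\nu\star\phi$ belongs to $\mathcal L_\sigma$ and is carried by $(0,Mq/b]$. Moreover,
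$$\gamma+g\star\gamma=\rho^{-1}\star(\nu\star\phi\star\kappa)=\rho^{-1}\star\bigl(\phi_\Pi\star(\nu\star\check H)\bigr)$$
is carried by $[1,\infty)$. Since $Mq/b<1$, Lemma 3.1 gives $\gamma=0$. Hence $\nu=0$. ∎

## 5. Applications

Theorem 4.3 turns the method of [BIL13] into a nonparametric one which needs only frequent inspections.

**Hypothesis 5.1.** The variable $C$ is arithmetic and the weight $\omega$ satisfies (7). The law $Q$ belongs to a known weakly compact set $\mathcal K$ of laws, on which $\int e^\omega dQ'$ is bounded.

Let $(c_j)_{j\ge1}$ be dense in $(0,c_0)$, and let unit $j$ be inspected at scale $c_j$. At time $t$ we read the counters of the first $J_t$ units, where $J_t\to\infty$. Let $Q_t$ minimize over $\mathcal K$, up to an error $1/t$, the quantity
$$S_t(Q')=\sum_{j\le J_t}2^{-j}\min\Bigl(1,\Bigl|f_{Q'}(c_j)-\frac{N^i_{t,j}}{N^r_{t,j}\vee1}\Bigr|\Bigr).$$

**Proposition 5.2.** Under Hypothesis 5.1, $Q_t\to Q$ weakly, almost surely.

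*Proof.* We work on the event where (1) holds for every unit. By dominated convergence, $S_t(Q)\to0$. Hence $S_t(Q_t)\to0$, and $f_{Q_t}(c_j)\to f_Q(c_j)$ for every $j$. By monotonicity, the convergence extends to all continuity points of $f_Q$ in $(0,c_0)$.

Let $Q'\in\mathcal K$ be the limit of $Q_t$ along a sequence $t\to\infty$. The function $y\mapsto H((0,y/c))$ is $O(y)$, hence uniformly integrable over $\mathcal K$. It is continuous $Q'$-almost everywhere for all but countably many $c$. For those $c$, we have $f_{Q_t}(c)\to f_{Q'}(c)$ along the sequence. By right-continuity, $f_{Q'}=f_Q$ on $(0,c_0)$. Theorem 4.3, applied with $c_0/2$, gives $Q'=Q$. ∎

## 6. Examples

### 6.1 Deterministic inspections

For $C=1$, we have $f_Q(c)=\mathbb E\lceil Y^s/c\rceil$. The exponential and gamma laws used in [BIL13] are identified, among all laws with an exponential moment, by the values of this function for arbitrarily small $c$. The tail condition $\mathbb E\exp\bigl(Y^s/\log^\beta(e+Y^s)\bigr)<\infty$ is sufficient when $\beta\le1$, and is not when $\beta>1$.

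For heavy tails there is an explicit counterexample. The function $G(t)=(t^{-3}\sin^6t)'$ is even, vanishes at $0$, has integral zero, and has spectrum in $[-6,6]\subset(-2\pi,2\pi)$. By Poisson summation, the normalized positive and negative parts of $G'$ on $(0,\infty)$ are mutually singular laws with the same $\mathbb E\lceil Y^s/c\rceil$ for every $c\le1$.

### 6.2 Random inspections

Take $c_0=1$, and let $Y^s$ be exponential with mean $1000$, as in [BIL13].

If $C$ is uniform on the integers from $900$ to $1100$, the ratios $f_Q(c)$, $c\le1$, identify this law among all laws with an exponential moment.

If $C$ is uniform on the interval $[900,1100]$, the law can be modified on $(0,1101]$ without changing any of these ratios. It cannot be so modified on $(0,1099]$. When $Y^d\ge1100$, the modification leaves all three limits in (1) unchanged.

## 7. Conclusion

We have characterized the inspection laws of finite variance for which the counters determine the law of the time to damage. When inspections must be frequent, we have found the exact tail condition for arithmetic gaps, and shown that identification fails for piecewise smooth gaps, with a sharp threshold in the uniform case.

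These results concern identification and consistency, and they give no rate of convergence. For frequent inspections, we leave open the boundary case $M=bc_0$ of Theorem 4.4, as well as gaps of neither type, such as $C$ uniform on $\{1,\sqrt2\}$.

## Appendix A. Proof of Proposition 3.2

We follow the classical count of the zeros of $\zeta$ [T86, Chapter IX], which Landau adapted to the zeros of $\zeta$ minus a constant. Write $s=\sigma+it$. We use the following facts from [T86, Chapters II–V], for $t\to+\infty$.

- $\zeta$ grows at most polynomially in every vertical strip.
- $1/\zeta(1-s)=O(\log^7t)$, uniformly for $\sigma\le0$.
- $\zeta(s)=(t/2\pi)^{1/2-s}e^{i(t+\pi/4)}\bigl(1+O(1/t)\bigr)\zeta(1-s)$, uniformly in vertical strips.

The first nonzero term of $Z(s)=\sum u_nn^{-s}$ is $u_aa^{-s}$. We can therefore choose $\sigma_1>1$ such that
$$|a^sZ(s)/u_a-1|\le\tfrac12\qquad(\sigma\ge\sigma_1).\tag{10}$$
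For $-1\le\sigma\le0$, the facts above bound $|\zeta(s)|$ from below by a constant times $t^{1/2}/\log^7t$, while $\hat w$ is bounded. By (3), there is $T_0$ such that
$$|mZ(s)/\zeta(s)-1|\le\tfrac12\qquad(-1\le\sigma\le0,\ t\ge T_0).\tag{11}$$
So $Z$ has no zero in these two regions. Up to $O(1)$, $\mathcal N(T)$ is the number of its zeros in the rectangle $[-1,\sigma_1]\times[T_0,T]$. We may assume that no zero lies on the horizontal sides, the general case following by right-continuity in $T$. We compute the variation of $\arg Z$ along the positively oriented boundary.

The bottom side contributes $O(1)$. By (10), the right side contributes $-T\log a+O(1)$. On the left side we use (11), the functional equation and $\Re\zeta(2-it)>0$. Its contribution is $T\log(T/2\pi)-T+O(1)$.

For the top side, consider
$$F(z)=a^{iT}Z(z+iT)+a^{-iT}Z(z-iT)$$
on the disc $|z-\sigma_1|\le2(\sigma_1+1)$. For large $T$, this function is analytic and bounded by a fixed power of $T$. By (10), $F(\sigma_1)\ge u_aa^{-\sigma_1}$. Jensen's formula shows that $F$ has $O(\log T)$ zeros in $[-1,\sigma_1]$. On this segment $F(\sigma)=2\Re\bigl(a^{iT}Z(\sigma+iT)\bigr)$, and the argument of $Z$ changes by at most $\pi$ between two consecutive zeros of $F$. The top side thus contributes $O(\log T)$.

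Adding the four contributions and dividing by $2\pi$ gives the result. ∎

## References

[A03] S. Asmussen, *Applied Probability and Queues*, 2nd ed., Springer, 2003.

[B04] J.-F. Burnol, Two complete and minimal systems associated with the zeros of the Riemann zeta function, *J. Théor. Nombres Bordeaux* 16 (2004), 65–94.

[BIL13] P. Briand, E. Idée and C. Labart, An asymptotical method to estimate the parameters of a deteriorating system under condition-based maintenance, arXiv:1307.3375, 2013.

[BW91] R. D. Baker and W. Wang, Estimating the delay-time distribution of faults in repairable machinery from failure data, *IMA J. Math. Appl. Bus. Ind.* 3 (1991), 259–281.

[CJ73] E. Çinlar and P. Jagers, Two mean values which characterize the Poisson process, *J. Appl. Probab.* 10 (1973), 678–681.

[CW84] A. H. Christer and W. M. Waller, Delay time models of industrial inspection maintenance problems, *J. Oper. Res. Soc.* 35 (1984), 401–406.

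[GG86] P. L. Gupta and R. C. Gupta, A characterization of the Poisson process, *J. Appl. Probab.* 23 (1986), 233–235.

[I34] A. E. Ingham, A note on Fourier transforms, *J. London Math. Soc.* 9 (1934), 29–32.

[J06] S. Janson, Rounding of continuous random variables and oscillatory asymptotics, *Ann. Probab.* 34 (2006), 1807–1826.

[K62] M. G. Krein, Integral equations on a half-line with kernel depending upon the difference of the arguments, *Amer. Math. Soc. Transl.* (2) 22 (1962), 163–288.

[Ko88] P. Koosis, *The Logarithmic Integral I*, Cambridge University Press, 1988.

[L96] B. Ya. Levin, *Lectures on Entire Functions*, American Mathematical Society, 1996.

[RS90] Q. I. Rahman and G. Schmeisser, Characterization of the speed of convergence of the trapezoidal rule, *Numer. Math.* 57 (1990), 123–138.

[SSV12] R. L. Schilling, R. Song and Z. Vondraček, *Bernstein Functions*, 2nd ed., De Gruyter, 2012.

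[T86] E. C. Titchmarsh, *The Theory of the Riemann Zeta-Function*, 2nd ed., Oxford University Press, 1986.
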